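# Must Probabilistic Feedback Drive User Impacts? The Price of Neutral Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender system learns only from the reactions it observes. The exposure of a piece of content can therefore depend on how often it provokes a reaction, and on luck, as well as on its value to users. We show that this dependence can be removed at nearly no cost in regret. Call a bandit algorithm *$\varepsilon$-neutral* if, with high probability and in every round, its recommendation probabilities are within $\varepsilon$ of a deterministic, symmetric function of the true past utilities. We give an $\varepsilon$-neutral algorithm with regret $\widetilde O(\sqrt{TH}\,\varepsilon^{-3/2})$ for adversarial losses, any finite policy class, and unknown feedback rates satisfying $\sum_i 1/f_i\le H$. We prove that this is optimal up to logarithmic factors in all of $T$, $H$ and $\varepsilon$ when there are many arms. With a bounded number of arms, the optimal regret is $\widetilde\Theta(\sqrt{TH}/\varepsilon)$. The main ingredient is a full-information learning rule that tolerates large estimation errors on policies that have once fallen far behind. Such memory is necessary: following any rule based only on cumulative losses costs $\Omega(T^{2/3})$ regret.

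## 1 Introduction

A platform that optimizes exactly for user welfare must still learn what its users want. Dai, Flanigan, Haghtalab, Jagadeesan and Podimata (2024) showed that this learning has side effects. In their model, content $i$ produces an observable reaction with probability $f_i$. Depending on the no-regret algorithm, raising $f_i$ may increase or decrease the exposure of that content. They also balance expected exposure, by slowing all learning to the pace of the lowest feedback rate. This leaves a basic question: *can a platform learn efficiently while making recommendations that depend on user utilities alone?*

We show that it can. There is a fixed rule that maps the true past utilities of all content to recommendation probabilities, without reference to feedback. An algorithm with only probabilistic bandit feedback can follow this rule closely, in every round of almost every run, with nearly optimal regret. We call this property *neutrality*. It addresses two concerns at once.

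**Example 1 (Quiet content).** An educational post and a provocative post are equally valuable, but the second draws far more reactions. A neutral platform gives them nearly the same exposure, so a creator gains little by changing only how provocative a post is.

**Example 2 (Luck).** Two creators have the same quality and the same feedback rate. Under standard algorithms, the split of traffic between them can vary enormously across runs (Chen and Lu, 2026). Balancing expected exposure does not prevent this, but neutrality does.

### 1.1 Our contributions

Let $T$ be the horizon, $K$ the number of arms, $N$ the number of policies, and $H$ a bound on $\sum_i1/f_i$. Table 1 summarizes the results.

1. We construct an $\varepsilon$-neutral algorithm with regret $\widetilde O(\sqrt{TH}\,\varepsilon^{-3/2})$ for adversarial losses and arbitrary finite policy classes (Section 3). To our knowledge, no $\widetilde O(\sqrt T)$ guarantee of this kind was known for adversarial losses, even with all feedback rates equal to one.
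2. We prove a matching lower bound for many arms, and show that the exponent of $1/\varepsilon$ drops from $3/2$ to $1$ when the number of arms is bounded (Section 4).
3. The construction uses the feedback only through a generic loss estimator. The same rule can therefore be followed under other feedback structures, such as adversarial linear bandits (Section 3.2).

| Guarantee | Setting | Regret | Source |
|---|---|---|---|
| No balance requirement | $K$ arms | $\widetilde O(\sqrt{TH})$ | Dai et al. |
| Expected pull counts balanced to within $1/T$ | $K$ arms | $\widetilde O(\sqrt{TKH})$ | Dai et al. |
| $\varepsilon$-neutral | any policy class | $\widetilde O(\sqrt{TH}\,\varepsilon^{-3/2})$ | Thm. 3.1 |
| $\varepsilon$-neutral | many arms | $\widetilde\Omega(\sqrt{TH}\,\varepsilon^{-3/2})$ | Thm. 4.1 |
| $\varepsilon$-neutral | $O(1)$ arms | $\widetilde\Theta(\sqrt{TH}/\varepsilon)$ | Thm. 4.2 |
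| Neutral, with a rule using only cumulative losses | two arms | $\Omega(T^{2/3})$ | Prop. 2.2 |

*Table 1. Tildes hide factors polylogarithmic in $N$ and $T$. The second row is $\mathrm{BB}_{\mathrm{Divide}}(\mathrm{EXP3})$ tuned for all rates with $\sum_i1/f_i\le H$.*

### 1.2 Related work

**Probabilistic feedback.** Our model extends that of Dai et al. (2024), which is a special case of stochastic feedback graphs (Esposito et al., 2022). Dai et al. ask whether one can interpolate between controlling feedback effects and using information efficiently. We determine this trade-off for neutrality. Haupt and Narayanan (2024) study a related bias caused by reward variance. Neutrality controls that bias too, since our rules see only mean losses.

**Stability and replicability.** The closest work is Chen and Lu (2026), followed by Wang, Ye and Zhong (2026). For stochastic bandits with boundedly many arms, Chen and Lu show that the optimal product of regret and the standard deviation of pull counts is $\widetilde\Theta(T^{3/2})$. Halder et al. (2026) stabilize EXP3 by regularization in stochastic bandits, allowing some corruption. These results concern fixed loss distributions.

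Esfandiari et al. (2023) study exact replication of the action sequence in stochastic bandits. Ahmadi, Bhandari and Blum (2024) study it for time-varying distributions under full information, and raise the bandit case as an open direction. Our results give the weaker, per-round replicability that they describe, under bandit feedback.

**Techniques.** We use a weighted entropy regularizer as in Bubeck et al. (2019), and variance bonuses as in EXP4.P (Beygelzimer et al., 2011). Earning negative regret when a neglected action recovers is an idea found in Auer and Chiang (2016), Agarwal et al. (2017), and Bubeck, Lee and Eldan (2017). Waiting times are used as inverse-probability estimates by Neu and Bartók (2016) and by Dai et al. Our many-arm lower bound uses Assouad's method.

## 2 Model & Preliminaries

There are $T\ge3$ rounds, $K\ge2$ arms, and a class $\Pi$ of $N$ policies. In round $t$, policy $\pi$ recommends an arm $\pi_t$, which the learner sees. We assume that $\Pi$ contains the $K$ constant policies. The *$K$-armed model* is the case where it contains nothing else.

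The loss vectors $(\ell_{i,t})_{i\le K}\in[0,1]^K$ are independent across rounds. Their distributions and the recommendations are fixed in advance and may change arbitrarily with $t$. This covers both oblivious adversarial losses and stochastic losses. Write
$$y_t(\pi)=\mathbb E[\ell_{\pi_t,t}],\qquad Y_t=\sum_{s\le t}y_s,\qquad Y_t^*=\min_\pi Y_t(\pi).$$

In round $t$, the learner chooses a distribution $p_t$ on $\Pi$, draws a policy from it, and pulls the recommended arm $i_t$. It observes the loss with probability $f_{i_t}$, independently of everything else. The rates $f_i$ are unknown, but satisfy $\sum_i1/f_i\le H$ for a known $H$. Squares and inequalities of vectors are taken coordinatewise.

### 2.1 Measuring the behavior of an algorithm

The *regret* is $\mathbb E\sum_t\langle p_t,y_t\rangle-Y_T^*$. Following Dai et al., the *arm pull count* $\mathtt{APC}_i$ is the expected number of pulls of arm $i$.

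**Definition 1 (Rule).** A *rule* deterministically maps $(y_1,\dots,y_{t-1})$ to a distribution $\rho_t$ on $\Pi$, for each $t$. It must be symmetric: relabeling the policies relabels $\rho_t$ in the same way.

**Definition 2 (Neutrality).** An algorithm is *$\varepsilon$-neutral* if there is a single rule such that, on every instance with $\sum_i1/f_i\le H$,
$$\Pr\big[\|p_t-\rho_t\|_1\le\varepsilon\ \text{ for all }t\le T\big]\ge1-1/T .$$

### 2.2 Consequences of neutrality, and an obstacle

**Lemma 2.1.** *Run an $\varepsilon$-neutral algorithm on two instances with the same recommendations and mean losses. The instances may differ in all feedback rates and in their noise distributions. Then $\sum_i|\mathtt{APC}_i-\mathtt{APC}'_i|\le2\varepsilon T+4$. If the two runs draw their policies by correlated sampling, then in each round they pull different arms with probability at most $2\varepsilon+4/T$.*

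It is natural to try following exponential weights, or another regularized leader, with a small learning rate. This cannot give $\sqrt T$ regret.

**Proposition 2.2.** *In the two-armed model, suppose an algorithm is $\frac1{32}$-neutral with a rule in which $\rho_t$ depends only on $t$ and $Y_{t-1}$. Then its worst-case regret is $\Omega(T^{2/3})$, even when $f_1=f_2=1$.*

The obstacle is an arm that falls behind and later recovers. It is rarely pulled while it is behind, so its cumulative loss is poorly known when that loss matters again. Appendix A proves both statements.

## 3 A Neutral Algorithm with Near-Optimal Regret

**Theorem 3.1.** *For every $\varepsilon\in(0,1]$, there is an $\varepsilon$-neutral algorithm with regret*
$$O\big(\sqrt{TH}\;\varepsilon^{-3/2}\ln^4(NT)\big).$$

**High-level approach.** The *depth* of a policy is the largest amount by which it has ever trailed the leader. We first build a no-regret rule that needs each cumulative loss only to within a small fraction of the policy's depth (Section 3.1). We then obtain this accuracy while deviating from the rule with probability only $O(\varepsilon)$ (Section 3.2). Finally, we handle the unknown rates (Section 3.3). Throughout, $\lambda=8\ln(NT)$. Full proofs are in Appendix B.

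### 3.1 Comeback: a rule that tolerates errors proportional to depth

For $Y\in\mathbb R^\Pi$ and positive scales $\sigma\in\mathbb R^\Pi$, define the distribution
$$w(Y,\sigma)(\pi)=\exp\Big(\frac\lambda2-\lambda\,\frac{Y(\pi)-z}{\sigma(\pi)}\Big),\tag{1}$$
where $z$ is the unique number for which the entries sum to one. Each policy thus has its own temperature $\sigma(\pi)/\lambda$ and a bonus $\sigma(\pi)/2$.

Fix $\Gamma\in[1,T]$. For any sequence $y_1,y_2,\ldots\in[-T,T]^\Pi$, define
$$
\begin{aligned}
g_t(\pi)&=Y_t(\pi)-Y_t^* &&\text{(gap)},\\
D_t(\pi)&=\max\{\Gamma,\ \max_{s\le t}g_s(\pi)\} &&\text{(depth)},\\
G_t&=\max\Big\{\Gamma,\ \tfrac14\max_{s\le t,\ \pi}D_s(\pi)\,T^{-8g_s(\pi)/D_s(\pi)}\Big\} &&\text{(comeback level)},\\
\sigma_t(\pi)&=\max\{D_t(\pi),G_t\}&&\text{(scale)}.
\end{aligned}
$$
The *Comeback rule* is $\rho_{t+1}=w(Y_t,\sigma_t)$. It is symmetric.

The level $G_t$ becomes large only if a deep policy has nearly caught up with the leader. By then, the bonus has already led the rule to profit from that recovery. This profit pays for making every scale coarser, and appears as the negative term below.

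**Lemma 3.2 (Regret of Comeback).** *If $y_t\ge-\Gamma/\lambda$ for all $t$, then*
$$\sum_t\langle\rho_t,y_t\rangle\le Y_T^*-\frac{G_T}2+\Gamma+1+\frac\lambda\Gamma\sum_t\langle\rho_t,y_t^2\rangle .$$

Hats denote the same quantities computed from a second sequence $\hat y$.

**Lemma 3.3 (Stability of Comeback).** *Suppose $|\hat Y_s-Y_s|\le\delta\hat D_s$ for all $s\le t$, where $\delta\lambda\ln T$ is below a small absolute constant. Then $|G_t-\hat G_t|=O(\delta\ln T)\,\hat G_t$ and $\|\rho_{t+1}-\hat\rho_{t+1}\|_1=O(\delta\lambda\ln T)$.*

### 3.2 Track: following the rule under partial feedback

**Definition 3 ($h$-estimator).** For $h\ge1$, an *$h$-estimator* announces a distribution $\nu_t$ on $\Pi$ in each round. If the learner chooses $p_t\ge\gamma\nu_t$ with $\gamma>0$, it supplies a predictable vector $v_t\ge0$ and, after the round, a vector $\hat y_t$. Conditionally on the past, these satisfy
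$$|\mathbb E\hat y_t-y_t|\le1/T,\qquad \mathbb E\hat y_t^2\le v_t,\qquad\langle p_t,v_t\rangle\le h,\qquad |\hat y_t|,\,v_t\le h/\gamma .$$

For example, in a $d$-dimensional linear bandit the usual least-squares estimator is a $d$-estimator. Here $v_t(\pi)$ is the leverage of $\pi$'s feature vector under $p_t$, and $\nu_t$ is a Kiefer–Wolfowitz design.

Let $c$ be a small absolute constant and $C$ a large one. Set
$$S=\frac1\varepsilon,\qquad\delta=\frac{c\,\varepsilon}{\lambda\ln T},\qquad\Gamma=\frac C\delta\sqrt{\lambda STh},\qquad\gamma=\sqrt{\frac{\lambda h}{ST}}.\tag{2}$$
For $k=0,\dots,\lceil\log_2(2T^2)\rceil$, set $\Gamma_k=2^k\Gamma$, $m_k=\varepsilon4^{-k}/16$ and $\beta_k=\lambda m_k/(hT)$. Write $V_t=\sum_{s\le t}v_s$.

> **Algorithm 1 (Track).** In round $t$:
>
> 1. Compute $\hat\rho_t$ by applying Comeback to $\hat y_1,\dots,\hat y_{t-1}$.
> 2. For each $k$, let $A_{k,t}=\{\pi:\hat D_{t-1}(\pi)\le\Gamma_k\}$. While this set is nonempty, *explorer $k$* uses
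> $$q_{k,t}(\pi)\propto\mathbf 1[\pi\in A_{k,t}]\exp\big(-\hat Y_{t-1}(\pi)/\Gamma_k+\beta_kV_{t-1}(\pi)\big).$$
> Once it is empty, explorer $k$ starts a fresh copy of exponential weights on $\Pi$ with learning rate $1/\Gamma_k$.
> 3. Play $p_t=(1-\gamma-\sum_km_k)\hat\rho_t+\gamma\nu_t+\sum_km_kq_{k,t}$.

Explorer $k$ gathers information about every policy of depth at most $\Gamma_k$. The explorers may behave differently in different runs, but their total mass is small. Each has its own regret guarantee, which avoids a cost of order $\varepsilon T$.

**Theorem 3.4.** *Given an $h$-estimator and $\Gamma\le T$, Track has regret $O(\lambda\Gamma)$. With probability at least $1-1/(2T)$, it satisfies $\|p_t-\rho_t\|_1\le\varepsilon$ for all $t$, where $\rho$ is Comeback applied to the true mean losses.*

### 3.3 Unknown feedback rates

Let $n=\lceil\lambda\rceil$ and $h=16nH$. Some pulls are designated for *calibration*. For these, we only record on a tape for the pulled arm whether feedback arrived. Cutting arm $i$'s tape after each success gives independent waiting times $W_{i,1},W_{i,2},\ldots\sim\mathrm{Geom}(f_i)$. Let $B_i=\sum_{j\le n}W_{i,j}$.

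The first $T_0=\lceil4h/\varepsilon\rceil$ rounds form a start-up phase. In each, with probability $\varepsilon/2$ we calibrate the first arm whose tape has fewer than $2n$ successes, if there is one. Otherwise we follow a uniformly random policy.

We then run Track. Independently, each round is a calibration round with probability $3/4$ and a *measurement* round otherwise. Let $\bar p_t(i)$ be the probability of pulling arm $i$. When arm $i$ returns feedback in a measurement round for the $j$th time, set
$$\hat y_t(\pi)=\mathbf 1[\pi_t=i]\;\frac{4\min\{W_{i,n+j},B_i\}\,\ell_{i,t}}{\bar p_t(i)} .\tag{3}$$
In all other rounds, set $\hat y_t=0$. Each waiting time is used once, so it is independent of the decisions made before its use. If start-up is incomplete or a required waiting time is unavailable, the algorithm plays arbitrarily from then on.

Appendix B.4 shows that, apart from an event of probability $1/(2T)$, this is an $h$-estimator. Theorem 3.1 follows.

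## 4 Finer-Grained Analyses: The Optimal Price of Neutrality

The factor $\varepsilon^{-3/2}$ has two sources. Following the rule requires relative accuracy $\varepsilon$, which costs $\varepsilon^{-1}$. The necessary data must come from an $\varepsilon$ fraction of the traffic, which costs another $\varepsilon^{-1/2}$. With many arms, every neutral algorithm pays both costs.

**Theorem 4.1.** *There are absolute constants $\varepsilon_0,C_0>0$ such that the following holds in the $K$-armed model. Let $\varepsilon\le\varepsilon_0$, $K\ge\exp(C_0\ln^2(1/\varepsilon))$, $H\ge2K$ and $T\ge H/\varepsilon^3$. Every $\varepsilon$-neutral algorithm has regret*
$$\Omega\Big(\frac{\sqrt{TH}\;\varepsilon^{-3/2}}{\ln(1/\varepsilon)}\Big)$$
*on an instance in which all feedback rates equal one.*

*Proof sketch.* For each dyadic time window, we create a group of arms that are good only in that window. Shorter windows get much larger groups. During the first half of its window, a group has the same past as a much larger group, so symmetry gives it little exposure. If its arms had low feedback rates, the algorithm could learn little about that half. The rule must therefore be insensitive to it. But once that half is ignored, the group again looks like a much larger one. Hence no group receives much exposure, including the one containing the best arm. $\square$

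With few arms, the rule itself can provide the exploration.

**Theorem 4.2.** *For every $\varepsilon\in(0,1]$, there is an $\varepsilon$-neutral algorithm with regret $O(\sqrt{NTH}\,\varepsilon^{-1}\ln^4(NT))$. Conversely, in the $K$-armed model with $\varepsilon\le1/32$, $H\ge2K$ and $T\ge H/\varepsilon^2$, every $\varepsilon$-neutral algorithm has worst-case regret $\Omega(\sqrt{TH}/\varepsilon)$.*

This lower bound uses stochastic losses and is the counterpart of the bound of Chen and Lu (2026). The upper bound shows that their trade-off remains achievable under adversarial losses. Appendix C contains the proofs.

## 5 Discussion

Feedback rates can drive user impacts, but near-optimal learning does not require them to. For a polylogarithmic factor in regret, a platform can make the effect of feedback on its recommendation probabilities vanish, even when it personalizes and user utilities change adversarially. Its exposure decisions can then be examined by studying one explicit function of user utilities.

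Several limitations remain. We have not optimized logarithmic factors, and the running time scales linearly with $N$. The optimal dependence on $\varepsilon$ for intermediate $K$ is open, as is Theorem 4.1 for rules that may use the labels of arms. Neutrality bounds the size of feedback effects but does not control their sign. Finally, as in the original model, whether feedback arrives must be independent of the realized loss.

## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT 2017.
- S. Ahmadi, S. Bhandari, A. Blum. Replicable online learning. arXiv:2411.13730, 2024.
- P. Auer, C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT 2016.
- A. Beygelzimer, J. Langford, L. Li, L. Reyzin, R. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS 2011.
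- S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Multi-scale online learning: theory and applications to online auctions and pricing. JMLR, 2019.
- S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC 2017.
- Y. Chen, J. Lu. Bandit allocational instability. arXiv:2602.07472, 2026.
- J. Dai, B. Flanigan, N. Haghtalab, M. Jagadeesan, C. Podimata. Can probabilistic feedback drive user impacts in online platforms? arXiv:2401.05304, 2024.
- H. Esfandiari, A. Kalavasis, A. Karbasi, A. Krause, V. Mirrokni, G. Velegkas. Replicable bandits. ICLR 2023.
- E. Esposito, F. Fusco, D. van der Hoeven, N. Cesa-Bianchi. Learning on the edge: online learning with stochastic feedback graphs. NeurIPS 2022.
- D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.
- B. Halder, I. Sengupta, K. Chowdhury, S. Praharaj, K. Khamaru. Stabilizing bandits using regularization: precise regret and a quantitative central limit theorem. arXiv:2603.10184, 2026.
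- A. Haupt, A. Narayanan. Risk preferences of learning algorithms. Games and Economic Behavior, 2024.
- T. Holenstein. Parallel repetition: simplifications and the no-signaling case. STOC 2007.
- G. Neu, G. Bartók. Importance weighting without importance weights: an efficient algorithm for combinatorial semi-bandits. JMLR, 2016.
- K. Wang, Y. Ye, H. Zhong. Toward the optimal regret-instability trade-off in multi-armed bandits. arXiv:2608.17841, 2026.

## A Supplemental Materials for Section 2

Neutrality implies $\mathbb E\|p_t-\rho_t\|_1\le\varepsilon+2/T$. This is at most $2\varepsilon$ when $T\ge2/\varepsilon$, which holds in all our lower bounds.

**Proof of Lemma 2.1.** Both instances have the same $\rho_t$, so $\mathbb E\|p_t-p'_t\|_1\le2\varepsilon+4/T$. Summing over $t$ gives the first claim. Correlated sampling (Holenstein, 2007) uses shared randomness to draw from any $p$ and $p'$ with disagreement probability at most $\|p-p'\|_1$. This gives the second claim. $\square$

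We use two standard facts. Let $P,P'$ be the laws of a run, including internal randomness, on two instances with the same rates. Let $\mathrm{TV}$ be their total variation distance.

First, suppose the instances differ only in the means of independent Bernoulli losses, and these means lie in $[1/4,1/2]$ and differ by at most $d$. Let $m$ be the expected number of such losses *observed* under $P$. Each has KL divergence at most $6d^2$, so the chain rule and Pinsker's inequality give
$$\mathrm{TV}^2\le3d^2m.\tag{4}$$

Second, for a random vector $Z$ and fixed vectors $a,a'$, integrating the triangle inequality against $\min(P,P')$ gives
$$\mathbb E_P\|Z-a\|_1+\mathbb E_{P'}\|Z-a'\|_1\ge(1-\mathrm{TV})\|a-a'\|_1.\tag{5}$$
In particular, for an $\varepsilon$-neutral algorithm,
$$\mathrm{TV}\le1/2\quad\Longrightarrow\quad\|\rho_t-\rho'_t\|_1\le8\varepsilon\ \text{ for all }t.\tag{6}$$

**Proof of Proposition 2.2.** Let $T\ge64$ and $\varepsilon=1/32$. Suppose the regret is always at most $R=c_1T^{2/3}$, for a small constant $c_1$, and put $d=32R/T$. All losses below are Bernoulli, and arm 1 always has mean $3/8$.

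In instances $\mathcal J_\pm$, arm 2 has mean $3/8\pm d$. The two probabilities of pulling the worse arm, summed over all rounds, total at most $2R/d=T/16$. So in some round $t>T/2$ they total at most $1/8$. The two values of $\rho_t(2)$ therefore differ by at least $7/8-4\varepsilon=3/4$.

Let $u=\lfloor T/4\rfloor$ and $d'=d(t-1)/u\le5d$. In instances $\mathcal I_\pm$, arm 2 has mean $7/16\pm d'$ for $u$ rounds, then $5/16$ for $u$ rounds, then $3/8$. The vector $Y_{t-1}$, and hence $\rho_t$, is the same in $\mathcal I_\pm$ as in $\mathcal J_\pm$.

Under $\mathcal I_+$, arm 2 is pulled at most $16R$ times in expectation during the first $u$ rounds. Otherwise the regret would exceed $R$ on the instance where those means continue forever. By (4), $\mathrm{TV}^2\le3(10d)^2\cdot16R=O(c_1^3)$. For small $c_1$, (6) says that the two values of $\rho_t(2)$ differ by at most $1/4$, a contradiction. $\square$

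## B Supplemental Materials for Section 3

The quantities $D_t$, $G_t$ and $\sigma_t$ are nondecreasing in $t$ and lie in $[\Gamma,2T^2]$. Since each entry of (1) is at most one,
$$z\le Y(\pi)-\sigma(\pi)/2\quad\text{for every }\pi.\tag{7}$$
The definition of $G_s$ also gives
$$g_s(\pi)\le\frac{D_s(\pi)}{8\ln T}\quad\Longrightarrow\quad D_s(\pi)\le4eG_s\le11G_s.\tag{8}$$

### B.1 Regret of Comeback: Proof of Lemma 3.2

Define a potential in two ways, which agree by Lagrange duality:
$$
\begin{aligned}
\Phi(Y,\sigma)&=\min_{w\in\Delta(\Pi)}\sum_\pi w(\pi)\Big(Y(\pi)-\frac{\sigma(\pi)}2+\frac{\sigma(\pi)}\lambda(\ln w(\pi)-1)\Big)\\
&=\max_z\Big\{z-\sum_\pi\frac{\sigma(\pi)}\lambda\, e^{\lambda/2-\lambda(Y(\pi)-z)/\sigma(\pi)}\Big\}.
\end{aligned}
$$
The optimizers are the $w$ and $z$ of (1). Let $z_t$ be the normalizer for $(Y_t,\sigma_t)$. Initially,
$$\Phi(Y_0,\sigma_0)=-\Gamma/2-\Gamma(\ln N+1)/\lambda\ge-\Gamma.$$
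A point mass on the leader shows that $\Phi(Y_T,\sigma_T)\le Y_T^*-G_T/2$.

**Step 1: Updating the losses.** Insert $z_{t-1}$ in the maximum and use $e^{-x}\le1-x+x^2$ for $x\ge-1$. This gives
$$\Phi(Y_t,\sigma_{t-1})-\Phi(Y_{t-1},\sigma_{t-1})\ge\langle\rho_t,y_t\rangle-\frac\lambda\Gamma\langle\rho_t,y_t^2\rangle .$$

**Step 2: A scale grows only when its weight is negligible.** Suppose $\sigma_t(\pi)>\sigma_{t-1}(\pi)$. We claim that $Y_t(\pi)-z_t\ge\sigma_t(\pi)$, so that $\rho_{t+1}(\pi)\le e^{-\lambda/2}$.

If $\sigma_t(\pi)=D_t(\pi)$, the depth has just increased, so it equals $g_t(\pi)$. The claim follows from $z_t\le Y_t^*$.

Otherwise $\sigma_t(\pi)=G_t>G_{t-1}$. Then some policy with current gap $g$ and depth $D$ has $G_t=\frac14DT^{-8g/D}$. Since $G_t\ge1$ and $D/4\le T^2$, we get $g\le D/4$. Applying (7) to that policy gives
$$z_t\le Y_t^*+D/4-D/2\le Y_t^*-G_t,$$
which proves the claim.

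**Step 3: Updating the scales.** Insert $\rho_{t+1}$ in the minimum. With $\psi(w)=w(\frac12+\frac{1-\ln w}\lambda)$,
$$\Phi(Y_t,\sigma_{t-1})-\Phi(Y_t,\sigma_t)\le\sum_\pi(\sigma_t(\pi)-\sigma_{t-1}(\pi))\,\psi(\rho_{t+1}(\pi)).$$
The function $\psi$ increases on $(0,1]$, and $\psi(e^{-\lambda/2})\le2e^{-\lambda/2}$. By Step 2, the right side summed over $t$ is at most $4NT^2e^{-\lambda/2}\le1$. Telescoping proves the lemma. $\square$

### B.2 Stability of Comeback: Proof of Lemma 3.3

**Lemma B.1.** *Let $\hat z$ be the normalizer of $\hat w=w(\hat Y,\hat\sigma)$. If $|Y-\hat Y|\le\theta(\hat Y-\hat z)$, $|\sigma-\hat\sigma|\le\theta\hat\sigma$ and $\lambda\theta\le1/4$, then $\|w(Y,\sigma)-\hat w\|_1=O(\lambda\theta)$.*

*Proof.* Put $\hat x=(\hat Y-\hat z)/\hat\sigma$, $x=(Y-\hat z)/\sigma$ and $u=e^{\lambda/2-\lambda x}$. Then $|x-\hat x|\le3\theta\hat x$, so
$$|u-\hat w|\le3\lambda\theta\,\hat x\,e^{3\lambda\theta\hat x}\,\hat w .$$
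Where $\hat x\le2$, this is $O(\lambda\theta)\hat w$. Where $\hat x>2$, it is at most $3\lambda\theta\hat xe^{\lambda(1-\hat x)/2}\le6\lambda\theta/N$. Hence $\|u-\hat w\|_1=O(\lambda\theta)$.

Replacing $\hat z$ by the correct normalizer turns $u$ into $w(Y,\sigma)$ and moves all coordinates in the same direction. Therefore $\|w(Y,\sigma)-u\|_1=|1-\sum_\pi u(\pi)|\le\|u-\hat w\|_1$. $\square$

We now prove Lemma 3.3.

**Step 1: The leader's loss.** Fix $s\le t$. By (8), a minimizer of $\hat Y_s$ has $\hat D_s\le11\hat G_s$. So $Y_s^*\le\hat Y_s^*+11\delta\hat G_s$.

Conversely, every $\pi$ satisfies $Y_s(\pi)\ge\hat Y_s^*+\hat g_s(\pi)-\delta\hat D_s(\pi)$. If $\hat g_s(\pi)\ge\delta\hat D_s(\pi)$, this is at least $\hat Y_s^*$. Otherwise (8) applies, and it is at least $\hat Y_s^*-11\delta\hat G_s$.

Thus $|Y_s^*-\hat Y_s^*|\le11\delta\hat G_s$. Since $\hat D$ and $\hat G$ are nondecreasing,
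$$|g_s-\hat g_s|,\ |D_s-\hat D_s|\le\delta(\hat D_s+11\hat G_s).\tag{9}$$

**Step 2: The comeback level.** Let $M=\max\{G_t,\hat G_t\}$. If $M=\Gamma$, the two levels are equal. Otherwise $M$ is attained, for one of the sequences, by a pair $(s,\pi)$. Its depth in that sequence is at least $4M\ge4\hat G_s$.

For this pair, the right side of (9) is at most $4\delta\max\{D_s(\pi),\hat D_s(\pi)\}$. The two depths therefore agree up to a factor $1+O(\delta)$. The two ratios of gap to depth, which lie in $[0,1]$, differ by $O(\delta)$. So the same pair contributes at least $Me^{-O(\delta\ln T)}$ to the other level. This proves the claim about $G_t$.

**Step 3: The weights.** By (9) and Step 2, $|\sigma_t-\hat\sigma_t|\le O(\delta\ln T)\hat\sigma_t$. By (7), $|Y_t-\hat Y_t|\le\delta\hat\sigma_t\le2\delta(\hat Y_t-\hat z_t)$. Apply Lemma B.1. $\square$

### B.3 Analysis of Track: Proof of Theorem 3.4

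Let $b=h/\gamma=\delta\Gamma/(C\lambda)$, so that $|\hat y_t|,v_t\le b$. From (2) and $\Gamma\le T$,
$$b\le\Gamma/\lambda,\quad\beta_kb\le1/2,\quad\gamma\le\varepsilon/8,\quad\gamma T\le\Gamma,\quad\delta\Gamma\ge2,\quad\lambda Th\le\Gamma^2 .$$
Also $\sum_km_k\le\varepsilon/12$. Since $p_t\ge m_kq_{k,t}$, we have $\beta_k\langle q_{k,t},v_t\rangle\le\lambda/T$.

**Step 1: Every shallow policy is well explored.** We claim that, in every run,
$$\pi\in A_{k,t}\quad\Longrightarrow\quad V_t(\pi)\le96\cdot4^kSTh.\tag{10}$$
Let $Z_t=\sum_{\pi\in A_{k,t}}e^{\beta_kV_{t-1}(\pi)}$, and let $Z'_t$ be the same sum with $V_t$ in place of $V_{t-1}$. The sets $A_{k,t}$ shrink, so $Z_{t+1}\le Z'_t$.

On $A_{k,t}$, the values of $\hat Y_{t-1}$ differ by at most $\Gamma_k$. Hence $e^{\beta_kV_{t-1}(\pi)}/Z_t\le e\,q_{k,t}(\pi)$ there. Using $e^x\le1+2x$ on $[0,1]$,
$$Z'_t/Z_t\le1+2e\beta_k\langle q_{k,t},v_t\rangle\le1+2e\lambda/T .$$
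So $\beta_kV_t(\pi)\le\ln Z'_t\le\ln N+2e\lambda\le6\lambda$, which is (10).

**Step 2: The estimates are accurate.** Let $M_t(\pi)$ be the martingale obtained by centering the increments of $\hat Y_t(\pi)$. Its increments are at most $2b$ in absolute value, and its predictable variation is at most $V_t(\pi)$. The inequality of Freedman (1975) gives
$$\Pr[\exists t:\ |M_t(\pi)|\ge a,\ V_t(\pi)\le v]\le2\exp\Big(-\frac{a^2}{2v+4ab}\Big).$$
Take $a=\delta\Gamma_k/4$ and $v=96\cdot4^kSTh$. Then $a^2/v=C^2\lambda/1536$ and $a/b\ge C\lambda/4$. For large $C$, the probability is at most $2e^{-\lambda}$. A union bound over $\pi$ and $k$ excludes all these events with probability at least $1-1/(2T)$.

Given $t$ and $\pi$, choose the least $k$ with $\pi\in A_{k,t}$. Then $\Gamma_k\le2\hat D_t(\pi)$. By (10) and the bound on the bias,
$$|\hat Y_t(\pi)-Y_t(\pi)|\le\delta\Gamma_k/4+1\le\delta\hat D_t(\pi).$$
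For small $c$, Lemma 3.3 gives $\|\hat\rho_t-\rho_t\|_1\le\varepsilon/2$ for all $t$. Also $\|p_t-\hat\rho_t\|_1\le2(\gamma+\sum_km_k)\le\varepsilon/2$. This proves the tracking guarantee.

**Step 3: Each explorer has small regret.** Fix $k$, and let $\tau$ be the last round in which $A_{k,\tau}$ is nonempty. For $t\le\tau$, the log-weights change by $x=-\hat y_t/\Gamma_k+\beta_kv_t$, where $|x|\le1$. Therefore
$$\ln\langle q_{k,t},e^x\rangle\le\langle q_{k,t},x+x^2\rangle\le-\frac{\langle q_{k,t},\hat y_t\rangle}{\Gamma_k}+\frac{2\langle q_{k,t},\hat y_t^2\rangle}{\Gamma_k^2}+\frac{2\lambda}T .$$
The initial total weight is $N$, and removing policies only decreases it. Any $\pi\in A_{k,\tau}$ ends with weight at least $e^{-\hat Y_\tau(\pi)/\Gamma_k}$ and satisfies $\hat Y_\tau(\pi)\le\hat Y_\tau^*+\Gamma_k+2b$. Summing,
$$\sum_{t\le\tau}\langle q_{k,t},\hat y_t\rangle\le\hat Y_\tau^*+O(\lambda\Gamma_k)+\frac2{\Gamma_k}\sum_{t\le\tau}\langle q_{k,t},\hat y_t^2\rangle .$$
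The same calculation without the bonus bounds the later rounds against $\min_\pi(\hat Y_T-\hat Y_\tau)(\pi)$. The two minima sum to at most $\hat Y_T^*$. So the last display also holds with $T$ in place of $\tau$.

**Step 4: Combining the components.** For any component $q_t$ of $p_t$ with mass $m$, we have $\mathbb E\langle q_t,\hat y_t^2\rangle\le h/m$. Replacing $\hat y$ by $y$ changes its expected total loss by at most one, and $\mathbb E\hat Y_T^*\le Y_T^*+1$. Apply Lemma 3.2 to $\hat y$, and Step 3 to each explorer. The regret is at most
$$O(\Gamma)+\frac{\lambda Th}\Gamma+\gamma T+\sum_k\Big(O(m_k\lambda\Gamma_k)+\frac{2Th}{\Gamma_k}\Big)=O(\lambda\Gamma).\qquad\square$$

The same proof applies if Track is stopped after fewer than $T$ rounds.

### B.4 Unknown rates: Proof of Theorem 3.1

Use (2) with $h=16nH$. If $\Gamma>T$, play uniformly on $\Pi$ throughout. This is neutral and has regret less than $\Gamma$. Otherwise $h\le T$, so $T_0\le\Gamma$ for large $C$. The rule is then uniform for $T_0$ rounds, followed by Comeback on the remaining rounds. During start-up, $p_t$ is within $\varepsilon$ of uniform.

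**Step 1: An idealized run.** Generate the calibration tapes in advance, independently of all other randomness. Consider an idealized algorithm that is given the $B_i$, and is given $W_{i,n+j}$ at the moment (3) requires it. Its history contains no other information from the tapes. Each new waiting time is then independent of that history and of the current observation.

Condition on values of the $B_i$ satisfying $\ln T\le f_iB_i\le4n$. Set $v_t(\pi)=4B_{\pi_t}/\bar p_t(\pi_t)$. Let $\nu_t$ choose constant policy $i$ with probability proportional to $B_i$. For $W\sim\mathrm{Geom}(f_i)$,
$$f_i\,\mathbb E\min\{W,B_i\}=1-(1-f_i)^{B_i}\in[1-1/T,\,1].$$
So (3) has bias at most $1/T$. Since $0\le\hat y_t\le v_t$ and $\mathbb E\hat y_t\le1$, we get $\mathbb E\hat y_t^2\le v_t$. Finally, $\langle p_t,v_t\rangle=4\sum_iB_i\le h$, and $p_t\ge\gamma\nu_t$ implies $v_t\le h/\gamma$. Thus Theorem 3.4 applies to the idealized run.

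**Step 2: The actual run agrees with it.** Each of the following $4K+1$ events has probability at most $e^{-n/2}$.

- *For a given $i$, $f_iB_i<\ln T$.* This requires $n$ successes in $\lfloor\ln T/f_i\rfloor$ trials, which has probability at most $(e\ln T/n)^n$.
- *For a given $i$, the first group of $n$ waiting times sums to more than $4n/f_i$; likewise for the second group.* In each case a binomial variable with mean at least $3n$ falls below $n$, so a Chernoff bound applies.
- *Fewer than $8nH$ start-up coins call for calibration.* The expected number is at least $32nH$, so a Chernoff bound applies again.
- *After a complete start-up, arm $i$ runs out of waiting times.* In the actual run, each feedback from arm $i$ falls in a calibration round with probability $3/4$, independently of the past. The stock of completed, unused waiting times is thus a $\pm1$ walk that starts at $n$ and moves up with probability $3/4$. It reaches $-1$ with probability at most $3^{-n}$.

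These probabilities total at most $1/(2T)$. Outside these events, start-up finishes, the $B_i$ satisfy the condition of Step 1, and the two runs coincide.

The algorithm is therefore $\varepsilon$-neutral, with regret at most $T_0+O(\lambda\Gamma)+1$. Substituting $h=O(\lambda H)$ into (2) gives $\lambda\Gamma=O(\sqrt{TH}\,\varepsilon^{-3/2}\lambda^4)$. $\square$

## C Supplemental Materials for Section 4

### C.1 Many arms: Proof of Theorem 4.1

Fix an $\varepsilon$-neutral algorithm and its rule. The next lemma says that the rule cannot separate arms that differed only while they had little exposure.

**Lemma C.1.** *Let $H\ge2K$, and consider independent Bernoulli losses with means in $[1/4,1/2]$. Fix disjoint pairs of arms and a set $I$ of rounds. Suppose that:*

- *within each pair, the means agree outside $I$ and differ by at most $d$ on $I$;*
- *in each round of $I$, the rule gives the paired arms total probability at most $s$;*
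- $d^2(s+2\varepsilon)|I|\le H/48$.

*Then $\sum_{\text{pairs }\{i,i'\}}|\rho_t(i)-\rho_t(i')|\le4\varepsilon$ for every $t$.*

*Proof.* Fix $t$. For a pair $e=\{i,i'\}$, let $b_e=|\rho_t(i)-\rho_t(i')|$. Let $B=\sum_eb_e$, and assume $B>0$. Give both arms of $e$ the rate $f_e=\min\{1,4B/(Hb_e)\}$, and give all other arms rate one. Then $\sum_i1/f_i\le K+H/2\le H$.

For $\omega\in\{0,1\}^{\text{pairs}}$, swap the two loss sequences in every pair with $\omega_e=1$. By symmetry, the rule's probabilities are swapped in the same way. So if $n_e(\omega)$ is the expected number of pulls of pair $e$ during $I$, then $\sum_en_e(\omega)\le(s+2\varepsilon)|I|$.

Let $\mathrm{TV}_e(\omega)$ be the distance between the runs on $\omega$ and on $\omega$ with bit $e$ flipped. By (4),
$$\sum_eb_e\mathrm{TV}_e(\omega)^2\le3d^2\sum_eb_ef_en_e(\omega)\le\frac{12Bd^2(s+2\varepsilon)|I|}H\le\frac B4 .$$
By Cauchy–Schwarz, $\sum_eb_e\mathrm{TV}_e(\omega)\le B/2$.

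Apply (5) to the two coordinates of $p_t$ in pair $e$. Flipping bit $e$ moves their target by $2b_e$ in $\ell_1$. Sum over $e$ and average over $\omega$. The left side is at most $4\varepsilon$, and the right side is at least $2(B-B/2)=B$. $\square$

**Step 1: The instance.** Set
$$L=\lceil\log_2(2/\varepsilon^3)\rceil,\quad J=\Big\lfloor\frac1{18(L+1)\varepsilon}\Big\rfloor-1,\quad Q=\lceil\varepsilon^{-3}\rceil,\quad d=\frac1{12}\sqrt{\frac H{\varepsilon T}} .$$
For small $\varepsilon_0$ we have $J\ge1$. Also $(J+1)^2/Q\le\varepsilon$ and $Jd\le d/\varepsilon\le1/12$.

Split the horizon recursively into nearly equal halves, with the whole horizon at level $0$. Windows at level $L$ have length at most $\varepsilon^3T$. For a window $I$ with halves $I_1,I_2$, and $x,x'\in\{0,\dots,J\}$, an arm of *type* $(I;x,x')$ has Bernoulli losses with mean
$$\tfrac12-xd\ \text{ on }I_1,\qquad\tfrac12-x'd\ \text{ on }I_2,\qquad\tfrac12\ \text{ elsewhere}.$$

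For each window $I$ at level $j\le L$, create a *group* with $2Q^j$ arms of each of these $(J+1)^2$ types. All remaining arms are *flat*, with mean $1/2$ throughout. For large $C_0$, the assumption on $K$ leaves at least $2Q^{L+1}$ flat arms.

By symmetry, arms with the same past means receive the same probability from the rule. Fix a round $t$. We show that each group has total probability at most $9(J+1)\varepsilon$ under $\rho_t$.

**Step 2: Groups at levels $j<L$.** In any round of $I_1$, an arm of type $(I;x,x')$ has the same past as the $2Q^{j+1}$ arms of type $(I_1;x,x)$. Its probability is therefore at most $1/(2Q^{j+1})$. So throughout $I_1$, the group of $I$ has total probability at most $(J+1)^2/Q\le\varepsilon$.

For each $x\ge1$ and each $x'$, form $Q^j$ pairs between types $(I;x-1,x')$ and $(I;x,x')$. There are enough copies to make all pairs disjoint. Lemma C.1 applies on $I_1$ with $s=\varepsilon$, because $3d^2\varepsilon T=H/48$. Let $a(x,x')$ be the probability that $\rho_t$ gives one arm of type $(I;x,x')$. Then
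$$Q^j\sum_{x\ge1,\ x'}|a(x,x')-a(x-1,x')|\le4\varepsilon .$$
Type $(I;0,x')$ has the same means as type $(I_2;x',x')$, so $a(0,x')\le1/(2Q^{j+1})$. Telescoping in $x$ bounds the group's total probability by
$$2Q^j\sum_{x,x'}a(x,x')\le\frac{(J+1)^2}Q+8(J+1)\varepsilon\le9(J+1)\varepsilon .$$

**Step 3: Groups at level $L$.** Pair each arm of the group with a distinct flat arm. The means differ by at most $d/\varepsilon$, on at most $\varepsilon^3T$ rounds. Lemma C.1 applies with $s=1$, since $3(d/\varepsilon)^2\varepsilon^3T=H/48$. The flat arms used have total probability at most $(J+1)^2/Q\le\varepsilon$. So the group has total probability at most $5\varepsilon$.

**Step 4: Regret.** Only the $L+1$ groups whose windows contain $t$ can have a mean below $1/2$ in round $t$. The rule gives them total probability at most $9(L+1)(J+1)\varepsilon\le1/2$.

Set all feedback rates to one. In every round, the algorithm pulls an arm of mean $1/2$ with probability at least $1/2-2\varepsilon\ge1/4$. An arm of type $([T];J,J)$ has mean $1/2-Jd$ in every round. The regret is therefore at least
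$$\frac{JdT}4=\Omega\Big(\frac{\sqrt{TH}\,\varepsilon^{-3/2}}{\ln(1/\varepsilon)}\Big).\qquad\square$$

### C.2 Few arms: Proof of Theorem 4.2

**Upper bound.** Modify Track by taking $S=\lambda N$ in (2), $m_k=4^{-k}/\lambda$, and
$$q_{k,t+1}\propto\exp\big(-\hat Y_t/(2^k\hat G_t)\big).$$
The new rule gives mass $1-\sum_km_k$ to Comeback and mass $m_k$ to explorer $k$, with everything computed from the true mean losses. We check the steps of Appendix B.3.

*Accuracy.* If $\pi\in A_{k,t}$, then $q_{k,s}(\pi)\ge1/(eN)$ for every $s\le t$. Hence $v_s(\pi)\le h/p_s(\pi)\le e4^kSh$, and (10) holds. As before, with probability at least $1-1/(2T)$ we have $|\hat Y_t-Y_t|\le\delta\hat D_t$ for all $t$.

*Tracking.* Explorer $k$ is (1) with the constant scale $\lambda2^k\hat G_t$. By (7), its normalizer $\hat z$ satisfies $\hat Y_t-\hat z\ge\hat g_t+\hat G_t$. By (8), $\hat D_t\le8\hat g_t\ln T+11\hat G_t$. Together with the bound on $G_t$ in Lemma 3.3, this verifies the hypotheses of Lemma B.1 with $\theta=O(\delta\ln T)$. For small $c$, every explorer and $\hat\rho_t$ are thus within $\varepsilon/2$ of their true counterparts. Mixing in $\nu_t$ adds at most $2\gamma\le\varepsilon/4$.

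*Regret.* The potential $\Psi(Y,\tau)=-\tau\ln(\frac1N\sum_\pi e^{-Y(\pi)/\tau})$ starts at zero, is nondecreasing in $\tau$, and is at most $\min Y+\tau\ln N$. Using $e^{-x}\le1-x+x^2$ at each loss update gives
$$\sum_t\langle q_{k,t},\hat y_t\rangle\le\hat Y_T^*+2^k\hat G_T\ln N+\frac1{\Gamma_k}\sum_t\langle q_{k,t},\hat y_t^2\rangle .$$
The middle terms, weighted by $m_k$, total at most $\hat G_T/4$. Comeback has mass at least $1/2$, so the negative term in Lemma 3.2 cancels them. The remaining terms are $O(\Gamma)$ in expectation, as in Step 4 of Appendix B.3. Appendix B.4 applies unchanged, and now $\Gamma=O(\sqrt{NTH}\,\varepsilon^{-1}\lambda^4)$.

**Lower bound.** Give arm 1 rate $2/H$ and all other arms rate one. Let $J=\lfloor1/(32\varepsilon)\rfloor$ and $d=\frac15\sqrt{H/T}$. In instance $x\in\{-J,\dots,J\}$, arms 1 and 2 have Bernoulli losses with means $3/8+xd$ and $3/8$. All other arms have loss one.

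By (4), neighboring instances have $\mathrm{TV}^2\le6/25<1/4$. By (6), $\rho_t(1)$ changes by at most $16J\varepsilon\le1/2$ between $x=-J$ and $x=J$. The probability of pulling arm 1 therefore changes by at most $1/2+4\varepsilon\le3/4$. Arm 1 is optimal by a margin $Jd$ in the first instance and suboptimal by $Jd$ in the second. So the two regrets sum to at least $JdT/4=\Omega(\sqrt{TH}/\varepsilon)$. $\square$
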